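\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator\OPT{OPT}
\DeclareMathOperator\ALG{ALG}
\DeclareMathOperator\LQD{LQD}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dn}{^{\downarrow}}

\title{A Tight Randomized Lower Bound for the\\ Shared Memory Switch with Large Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the shared memory switch with $N$ output queues, a buffer of size $B$, uniform packets, and push-out. Bochkov, Davydow, Gaevoy, and Nikolenko proved a lower bound of $\sqrt2$ on the competitive ratio of deterministic online algorithms, even those that store fractions of packets. We replace $\sqrt2$ in this theorem with the best possible constant. Let $\alpha_N$ be the competitive ratio of the fluid version of Longest Queue Drop (LQD) on $N$ queues. For every fixed $N$ and $B\to\infty$, we show that every online algorithm has ratio at least $\alpha_N-o(1)$, even with randomization, fractional packets, and a lookahead of $o(B)$ time slots. Ordinary LQD attains this bound, and a randomized algorithm comes within a factor $1+O(B^{-1/2})$ of $\alpha_N$ uniformly in $N$. We also prove that LQD is $(\frac e{e-1}-\eps)$-competitive for all $N$ and $B$, where $\eps>0$ is a small absolute constant. The optimal constant $\sup_N\alpha_N$ lies strictly between $1.5422$ and $\frac e{e-1}$; its exact value remains open.
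\end{abstract}

\section{Introduction}\label{sec:intro}

A network switch that receives more packets than it can store must discard some of them, and its buffer management policy decides which ones. Since traffic is hard to predict, such policies are often evaluated by \emph{competitive analysis}. An online policy is $c$-competitive if on every input a clairvoyant algorithm transmits at most $c$ times as many packets, up to an additive constant; see~\cite{G10} for a survey.

A basic architecture in this field is the shared memory switch with uniform packets, first analyzed in this way in~\cite{HKM01,AKM08}. Here $N$ output queues share a buffer of size $B$, and every nonempty queue transmits one packet per time slot. The standard policy is Longest Queue Drop (LQD), which resolves an overflow at the expense of a longest queue. The works~\cite{HKM01,AKM08} placed its competitive ratio between $\sqrt2$ and $2$ and gave a general lower bound of $4/3$ for deterministic algorithms.

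Bochkov, Davydow, Gaevoy, and Nikolenko~\cite{BDGN19} raised the general lower bound to $\sqrt2$, even for algorithms that store fractions of packets. For LQD itself, the best known lower bound is now $1.46929591$~\cite{DN26}, and the best known upper bound is $1.6748$~\cite{AEMV}. These results leave room for an algorithm that outperforms LQD. Randomization is a natural candidate, since the adversary of~\cite{BDGN19} watches the algorithm's queues, and both~\cite{AEMV} and~\cite{DN26} note that no randomized policy has been analyzed.

Our main result is that for large buffers there is no such room. Let $\alpha_N$ be the competitive ratio of LQD on $N$ queues when traffic is a divisible fluid, and let $\alpha=\sup_N\alpha_N$. For every fixed $N$ and $B\to\infty$, we prove a general lower bound of $\alpha_N-o(1)$. It holds for randomized algorithms against an oblivious adversary, even if they store fractional packets and see $o(B)$ time slots ahead. Ordinary LQD matches it. In the model with fractional packets, where the main theorem of~\cite{BDGN19} is stated, the best possible general lower bound is therefore exactly $\alpha$.

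The proof does not need to know the worst instances for LQD. It rests on the fact that an adversary can always send more packets. If an algorithm gained by moving memory from a short queue to the longest ones, then by convexity the adversary would gain by forcing the opposite move on LQD. At a worst-case input this is impossible.

We then estimate $\alpha$. An explicit family of instances gives $\alpha>1.5422$. In the other direction, we show that LQD is $(\frac e{e-1}-\eps)$-competitive for all $N$ and $B$, so the optimal ratio is strictly smaller than $\frac e{e-1}\approx1.582$. Our $\eps$ is very small, and we do not compute it.

Section~\ref{sec:related} reviews related work, and Section~\ref{sec:model} defines the models. Section~\ref{sec:optimal} proves that LQD is optimal in the fluid model. Section~\ref{sec:general} derives the general lower bound and the matching algorithms. Sections~\ref{sec:hard} and~\ref{sec:upper} bound $\alpha$ from below and from above, and Section~\ref{sec:concl} concludes.

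\section{Related work}\label{sec:related}

The closest work is~\cite{BDGN19}. It introduced fractional packets for this problem and obtained the $\sqrt2$ bound by showing that fractional LQD is the best response to one particular adversary. We prove that it is optimal against the worst adversary. Our instances in Section~\ref{sec:hard} have the interval form of~\cite{BDGN19}, and we analyze them with a memory constraint like the one in the linear program of that paper.

Antoniadis, Englert, Matsakis, and Vesel\'y~\cite{AEMV} were the first to bound the ratio of LQD away from $2$. Davydow and Nikolenko~\cite{DN26} repaired a step of that proof and improved the bound to $1.683652$; the revised version of~\cite{AEMV} gives $1.6748$. In Section~\ref{sec:upper} we borrow two devices from~\cite{AEMV}: renaming a queue whenever it becomes empty, and comparing the two buffers after the last drop from a queue. The lower bound of~\cite{DN26} comes from a computer-verified instance. It is transferred between tie-breaking rules of LQD by relabeling queues, and relabeling also appears in our Lemma~\ref{lem:key}.

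Other architectures behave differently. Without push-out, no deterministic policy for the shared memory switch has a constant ratio~\cite{KM04}. For separate input queues with large buffers, the optimal ratio is $\frac e{e-1}$~\cite{AL06,B10}.

Outside buffer management, Banerjee, Deo-Campo Vuong, and Kleinberg~\cite{BDK26} proved a result of the same kind as ours: water-filling is minimax optimal for online fractional allocation. They use majorization and identify the worst inputs; in their setting, allocated resources are never removed. We work instead with the value function of a game against an adaptive online adversary in the sense of~\cite{BBKTW}.

\section{Model description}\label{sec:model}

\subsection{Basic model}

Buffer states and arrivals are nonnegative vectors with $N$ coordinates. Inequalities, minima, rounding, and $(\cdot)_+=\max(\cdot,0)$ are applied coordinatewise. We write $|z|=\sum_iz_i$ and $z\dn=(z-1)_+$.

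An \emph{instance} of duration $T$ is a sequence $\tau=(x_1,\dots,x_T)$ of integer arrival vectors. An algorithm starts with $a_0=0$. In the arrival phase of slot $t$, it chooses an integer vector $z_t$ from $P(a_{t-1}+x_t)$, where
\[
P(b)=\{z:\ 0\le z\le b,\ |z|\le B\}.
\]
The transmission phase leaves $a_t=z_t\dn$. After slot $T$ the buffer drains, so the number of transmitted packets is
\begin{equation}\label{eq:value}
\ALG(\tau)=\sum_{t=1}^T\bigl(|z_t|-|a_{t-1}|\bigr).
\end{equation}
We denote the offline maximum of~\eqref{eq:value} by $\OPT(\tau)$.

An algorithm has \emph{lookahead} $L$ if in slot $t$ it knows only $x_1,\dots,x_{t+L}$; online algorithms have $L=0$. A randomized algorithm is \emph{$c$-competitive} for given $N$ and $B$ if $\OPT(\tau)-c\,\E\ALG(\tau)$ is bounded above over all $\tau$.

The policy LQD accepts all arrivals and then repeatedly drops a packet from a longest queue until at most $B$ remain. Ties are broken arbitrarily. We use only the following property.
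\begin{itemize}
\item[(L)] If a packet is dropped in slot $t$, then $|z_t|=B$, and every queue that lost a packet in this slot has length at least $\max_iz_{t,i}-1$.
\end{itemize}

\subsection{Model extensions}

In the model with \emph{fractional packets}~\cite{BDGN19}, the vectors $z_t$ may be real, while $B$ and the arrivals remain integer. In the \emph{fluid model}, $B$ and the arrivals may be real as well. A fluid algorithm may also transmit less than it could, that is, choose any $a_t$ with $z_t\dn\le a_t\le z_t$. Its value is still~\eqref{eq:value}, and we denote the fluid optimum by $\OPT^f_B$. Multiplying a schedule by $B'/B$ shows that
\begin{equation}\label{eq:scale}
\OPT^f_{B'}(\tau)\ge\frac{B'}B\OPT^f_B(\tau)\qquad\text{for }0<B'\le B.
\end{equation}

\begin{definition}
Let $\Lambda_B(b)=b$ if $|b|\le B$. Otherwise let $\Lambda_B(b)=\min(b,\theta)$, where the number $\theta$ is chosen so that $|\Lambda_B(b)|=B$. The algorithm $\LQD^f_B$ takes $z_t=\Lambda_B(a_{t-1}+x_t)$ and $a_t=z_t\dn$. We put
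\[
\alpha_N=\sup_{B,\tau}\frac{\OPT^f_B(\tau)}{\LQD^f_B(\tau)},\qquad \alpha=\sup_N\alpha_N,
\]
where $B>0$ and $\tau$ ranges over nonzero fluid instances with $N$ queues.
\end{definition}

\begin{lemma}\label{lem:follow}
Let $a_0=0$, $0\le z_t\le a_{t-1}+x_t$, and $a_t\ge z_t\dn$, with no bound on $|z_t|$. Consider the algorithm that obtains $\tilde z_t$ from $\min(z_t,\tilde a_{t-1}+x_t)$ by dropping any excess over $B$, and takes $\tilde a_t=\tilde z_t\dn$. It transmits at least
\[
\sum_t\bigl(|z_t|-|a_{t-1}|\bigr)-\sum_t\bigl(|z_t|-B\bigr)_+ .
\]
\end{lemma}
\begin{proof}
We always have $\tilde a_t\le a_t$. Hence
$\min(z_t,\tilde a_{t-1}+x_t)-\tilde a_{t-1}=\min(z_t-\tilde a_{t-1},x_t)\ge z_t-a_{t-1}$.
The excess dropped in slot $t$ is at most $(|z_t|-B)_+$.
\end{proof}

In particular, we may assume that an optimal fluid schedule always transmits at the full rate.

\section{Optimal online algorithm for the fluid model}\label{sec:optimal}

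In this section we fix $N$, $B$, a duration $T$, and a number $c\ge0$. For a fluid algorithm, let
\[
R(\ALG)=\sup_\tau\bigl(\OPT^f_B(\tau)-c\ALG(\tau)\bigr),
\]
where $\tau$ ranges over fluid instances of duration $T$.

\begin{theorem}\label{thm:fluid}
Every deterministic online fluid algorithm $\ALG$ has $R(\ALG)\ge R(\LQD^f_B)$.

Moreover, suppose that a schedule on $\tau$, possibly with a larger buffer, satisfies $z_t\ge\Lambda_B(a_{t-1}+x_t)$ and $a_t=z_t\dn$ for all $t$. Then its value $V$ satisfies $\OPT^f_B(\tau)-cV\le R(\LQD^f_B)$.
\end{theorem}
\begin{proof}
Consider a game in which the algorithm has buffer state $a$ and the adversary has its own buffer state $o$. In each slot the adversary chooses arrivals $x$, the algorithm chooses $z\in P(a+x)$, and then the adversary chooses $y\in P(o+x)$. The adversary earns $|y|-|o|-c(|z|-|a|)$. The value of the game with $k$ slots left is given by $F_0=0$ and
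\begin{align*}
G_k(z,y)&=|y|-c|z|+F_{k-1}(z\dn,y\dn),\\
F_k(a,o)&=c|a|-|o|+\sup_{x\ge0}\ \inf_{z\in P(a+x)}\ \sup_{y\in P(o+x)}G_k(z,y).
\end{align*}
We define these functions on all pairs of nonnegative vectors. By induction, they are bounded on bounded sets, and they do not change when the same permutation of queues is applied to both arguments.

\begin{lemma}\label{lem:convex}
As functions of the first argument, $F_k$ is convex and nondecreasing, while $G_k$ is convex, nonincreasing, and continuous.
\end{lemma}
\begin{proof}
First, $F_k(a,o)-c|a|$ is nonincreasing in $a$ for every $k$, because $P(a+x)$ grows with $a$. Now suppose that $F_{k-1}$ is convex and nondecreasing, as $F_0$ is. Each coordinate of $z\dn$ is convex and nondecreasing, so $G_k$ is convex and $G_k+c|z|$ is nondecreasing. The expression
\[
G_k(z,y)=|y|-c\,|\min(z,1)|+\bigl(F_{k-1}(z\dn,y\dn)-c|z\dn|\bigr)
\]
shows that $G_k$ is nonincreasing. These two monotonicity properties make $G_k$ Lipschitz in $z$.

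For fixed $x$, the function $\sup_yG_k(z,y)$ is convex in $z$, and the set of pairs $(a,z)$ with $z\in P(a+x)$ is convex. The infimum over $z$ is therefore convex in $a$, and so is $F_k$.

Finally, let $a\le a'$ and $z'\in P(a'+x)$. Then $z=\min(z',a+x)$ lies in $P(a+x)$, and $|z'|-|z|\le|a'|-|a|$. Thus $G_k(z,y)+c|a|\le G_k(z',y)+c|a'|$ for all $y$, which gives $F_k(a,o)\le F_k(a',o)$.
\end{proof}

The main step shows that whatever the adversary can earn against LQD, it can earn against every response, possibly by changing the arrivals.

\begin{lemma}\label{lem:key}
For all $a,o,x\ge0$ and $y\in P(o+x)$,
\[
G_k(\Lambda_B(a+x),y)\le F_k(a,o)-c|a|+|o|.
\]
\end{lemma}
\begin{proof}
Write $b=a+x$ and $f(z)=G_k(z,y)$. If $|b|\le B$, then $\Lambda_B(b)=b$ minimizes $f$ on $P(b)$, and we are done. Otherwise consider the states that the adversary can force on LQD by sending more packets:
\[
Z=\bigl\{u\ge0:\ |u|=B,\ \ u_i\ge\min(b_i,\max\nolimits_ju_j)\text{ for all }i\bigr\}.
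\]
This set is compact and contains $\Lambda_B(b)$. Let $u$ maximize $f$ on $Z$, and let $H$ be the set of longest queues of $u$. For $i\notin H$, the definition of $Z$ gives $u_i\ge b_i$.

Define new arrivals by $x'_i=B$ for $i\in H$ and $x'_i=u_i-a_i\ge x_i$ for $i\notin H$. Then $\pi y\in P(o+x')$ for every permutation $\pi$ of the queues in $H$.

Take any response $z\in P(a+x')$. Let $v$ agree with $z$ outside $H$, be constant on $H$, and have $|v|=B$. For a uniformly random $\pi$ we have $\E\,\pi^{-1}z\le v$. By symmetry, convexity, and monotonicity,
\[
\sup_{y'\in P(o+x')}G_k(z,y')\ \ge\ \E\,G_k(z,\pi y)\ =\ \E f(\pi^{-1}z)\ \ge\ f(v).
\]

It remains to show that $f(v)\ge f(u)$. Move from $u$ away from $v$, to the point $u'=u+\delta(u-v)$ with a small $\delta>0$. We have $|u'|=B$. Outside $H$ we have $v_i\le u_i$, so $u'_i\ge u_i\ge b_i$. On $H$ the vector $u'$ is constant, and for small $\delta$ this constant is positive and exceeds all other coordinates. Hence $u'\in Z$, and
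\[
(1+\delta)f(u)\le f(u')+\delta f(v)\le f(u)+\delta f(v).
\]
So $f(v)\ge f(u)\ge f(\Lambda_B(b))$ for every response to $x'$, as required.
\end{proof}

Now take a schedule with $z_t\ge\Lambda_B(a_{t-1}+x_t)$ and $a_t=z_t\dn$, and an optimal schedule $y_t$, $o_t=y_t\dn$. By Lemmas~\ref{lem:convex} and~\ref{lem:key},
\begin{equation}\label{eq:step}
F_{T-t+1}(a_{t-1},o_{t-1})\ge |y_t|-|o_{t-1}|-c\bigl(|z_t|-|a_{t-1}|\bigr)+F_{T-t}(a_t,o_t).
\end{equation}
Summing over $t$ gives $\OPT^f_B(\tau)-cV\le F_T(0,0)$. In particular, $R(\LQD^f_B)\le F_T(0,0)$.

Conversely, against a given $\ALG$ let the adversary choose $x_t$ and $y_t$ that nearly attain the suprema in the definition of $F_{T-t+1}$. Since $a_t\ge z_t\dn$ and $F_{T-t}$ is nondecreasing, the reverse of~\eqref{eq:step} holds up to an arbitrarily small error. Hence $R(\ALG)\ge F_T(0,0)$. This also applies to $\LQD^f_B$, so $F_T(0,0)=R(\LQD^f_B)$, and both claims follow.
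\end{proof}

\section{General lower bound on online algorithms}\label{sec:general}

\subsection{Randomized algorithms with lookahead}

To return to integer arrivals, we stretch each fluid slot into many discrete slots. The expected state of a randomized algorithm then behaves as a deterministic fluid algorithm.

\begin{theorem}\label{thm:general}
For every $N$ and $0\le c<\alpha_N$, there are $B_0$ and $\lambda>0$ with the following property. For every integer $B\ge B_0$, no randomized algorithm with lookahead at most $\lambda B$ is $c$-competitive on $N$ queues, either in the basic model or with fractional packets.
\end{theorem}
\begin{proof}
Choose $B_1$ and a fluid instance $\tau$ with $\gamma=\OPT^f_{B_1}(\tau)-c\LQD^f_{B_1}(\tau)>0$. Append $\lceil B_1\rceil$ empty slots, so that all buffers drain, and let $T_1$ be the resulting duration. Repeating this instance $j$ times shows that $R(\LQD^f_{B_1})\ge j\gamma$ for duration $T=jT_1$.

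Let $\lambda=1/(2B_1)$, $B\ge2B_1$, and $K=\lceil B/B_1\rceil$, so that $\lambda B\le K-1$. For a fluid instance $\sigma=(x_1,\dots,x_T)$, let $\hat\sigma$ be the integer instance made of $T$ blocks of $K$ slots. The only arrivals of block $t$ are $\lfloor Kx_t\rfloor$, in its first slot.

Run the given algorithm $\ALG$ on $\hat\sigma$, and let $Z_t$ be its state after the first arrival phase of block $t$. At that moment it cannot see the next block, so
\[
z_t=\E Z_t/K,\qquad a_t=\E(Z_t-K)_+/K
\]
depend only on $x_1,\dots,x_t$. We have $|z_t|\le B_1$ and $z_t\le a_{t-1}+x_t$, and Jensen's inequality gives $z_t\dn\le a_t\le z_t$. These vectors thus define a deterministic online fluid algorithm $\ALG'$ with buffer $B_1$. The algorithm $\ALG$ transmits at most $|Z_t|-|(Z_t-K)_+|$ in block $t<T$, and at most $|Z_T|$ from block $T$ on. Therefore $\E\ALG(\hat\sigma)\le K\ALG'(\sigma)$.

Next, let $y_t$, $o_t=y_t\dn$ be an optimal fluid schedule for $\sigma$. Define an integer schedule for $\hat\sigma$ by its states at the start and at the end of each block: $W_0=0$ and
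\[
Y_t=\min\bigl(\lfloor(K-1)y_t\rfloor,\ W_{t-1}+\lfloor Kx_t\rfloor\bigr),\qquad W_t=(Y_t-K)_+ .
\]
Then $|Y_t|\le B$ and $W_t\le(K-1)o_t$. Consequently $Y_t-W_{t-1}\ge(K-1)(y_t-o_{t-1})-1$ in every coordinate. Since $\OPT^f_{B_1}(\sigma)\le B_1T$, we get
\[
\OPT(\hat\sigma)\ge K\OPT^f_{B_1}(\sigma)-(B_1+N)T .
\]

By Theorem~\ref{thm:fluid}, some $\sigma$ has $\OPT^f_{B_1}(\sigma)-c\ALG'(\sigma)\ge j\gamma/2$. For this $\sigma$,
\[
\OPT(\hat\sigma)-c\,\E\ALG(\hat\sigma)\ge j\bigl(K\gamma/2-(B_1+N)T_1\bigr).
\]
For all sufficiently large $B$ the bracket is positive, and the right-hand side is unbounded in $j$.
\end{proof}

Some restriction of order $B$ on the lookahead is necessary. With lookahead $L>B$, an algorithm can cut time into blocks of $L$ slots with a random offset and solve each block optimally from an empty buffer. In an optimal FIFO schedule without push-out, a packet stays for at most $B$ slots, so it crosses a cut with probability at most $B/L$. This algorithm is therefore $L/(L-B)$-competitive.

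\subsection{Matching algorithms}

Since LQD is $2$-competitive~\cite{AKM08}, Theorem~\ref{thm:general} shows that $\alpha_N$ is finite. We now show that the theorem is tight.

\begin{theorem}\label{thm:match}
In the basic model:
\begin{enumerate}
\item[(1)] for $B\ge N$, LQD is $\alpha_N\frac B{B-N+1}$-competitive;
\item[(2)] for all $N$ and $B$, there is an $\alpha_N\bigl(1-\frac1{2\sqrt B}\bigr)^{-2}$-competitive randomized online algorithm.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $B'=B-N+1$. We claim that if LQD is offered $b=a_{t-1}+x_t$ and keeps $z$, then $z\ge\Lambda_{B'}(b)$. This is clear if $z=b$. Otherwise let $\theta$ be the smallest length $z_i$ among queues with $z_i<b_i$. By~(L),
\[
\min(b,\theta)\le z\le\min(b,\theta)+1,
\]
and the left inequality is an equality in at least one coordinate. Hence $|\min(b,\theta)|\ge B'$, so $\Lambda_{B'}(b)\le\min(b,\theta)\le z$.

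For $c=\alpha_N$ we have $R(\LQD^f_{B'})\le0$. The second part of Theorem~\ref{thm:fluid} now gives $\OPT^f_{B'}\le\alpha_N\LQD$, and it remains to apply~\eqref{eq:scale}.

(2) Let $\Delta=\sqrt B/2$, and simulate $\LQD^f_{B-\Delta}$, with states $z_t$ and $a_t$. We use standard threshold rounding. Draw $\omega\in[0,1)^N$ uniformly once, and put $Z_t=\lfloor z_t+\omega\rfloor$ and $A_t=\lfloor a_t+\omega\rfloor$. Then $\E Z_t=z_t$, $\E A_t=a_t$, and $A_t=Z_t\dn$. Since arrivals are integer, $Z_t\le A_{t-1}+x_t$. Our algorithm follows $Z_t$ as in Lemma~\ref{lem:follow}.

Let $X_t=|Z_t|-|z_t|$. By independence, $\E X_t^2\le|\min(z_t,1)|$, which is the amount the simulation transmits in slot $t$. Also,
\[
(|Z_t|-B)_+\le(X_t-\Delta)_+\le X_t^2/(4\Delta).
\]
So the algorithm transmits at least $(1-\frac1{4\Delta})\LQD^f_{B-\Delta}$ in expectation. The claim follows from~\eqref{eq:scale} and the definition of $\alpha_N$.
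\end{proof}

\begin{corollary}\label{cor:tight}
For fixed $N$ and $B\to\infty$, the competitive ratio of LQD and the best ratio of a randomized algorithm with lookahead $o(B)$ both tend to $\alpha_N$. In the model with fractional packets and unrestricted $N$ and $B$, the best ratio of an online algorithm, deterministic or randomized, is exactly $\alpha$, and $\LQD^f$ attains it.
\end{corollary}

\section{Family of hard instances}\label{sec:hard}

By Theorem~\ref{thm:general}, any fluid instance that is hard for $\LQD^f$ yields a general lower bound. We use instances in which the number of queues still receiving packets is inversely proportional to time.

Let $r\approx1.8443$ be the solution of $(1+r)\ln(1+r)-r=r\ln r$. In terms of $\rho=1/r$, the equation reads $(1+\rho)\ln(1+\rho)-\rho\ln\rho=1$. The left-hand side is increasing and equals $0.99998\ldots$ at $\rho=0.5422$.

\begin{theorem}\label{thm:hard}
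$\alpha\ge1+1/r>1.5422$.
\end{theorem}
\begin{proof}
Take integers $J\ge2$ and $N\ge2J$, and put
\[
D=N!,\qquad d_j=\frac D{\max(j,J)},\qquad B=D\Bigl(r\ln r+\frac rJ\Bigr)+N,\qquad h=\sum_{j=J+1}^N\frac1j .
\]
Queue $j$ receives $B$ packets in each of the slots $1,\dots,d_j$.

Consider the offline algorithm that keeps one packet in each queue while it receives packets, except that for $j>J$ it keeps $1+rd_j$ packets in slot $d_j$. In slot $t$ it stores at most
\[
N+\sum_{j>J,\ j\ge D/t}\Bigl(\frac{(1+r)D}j-t\Bigr)_+
\le N+\frac{rD}J+\int_{D/t}^{(1+r)D/t}\Bigl(\frac{(1+r)D}y-t\Bigr)dy=B
\]
packets, where we bounded the first term of the sum separately. Hence $\OPT^f_B\ge(1+r)Dh$.

Let $n_i$ be the total amount that $\LQD^f_B$ transmits from queue $i$, and fix $j\ge J$. In slot $d_j$ the queues $1,\dots,j$ have equal lengths. A queue $i\ge j$ receives nothing later, so its length is at least $n_i-d_j$. The memory constraint gives
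\[
jn_j+\sum_{j<i\le\min(rj,N)}n_i\le B+rjd_j=B+rD .
\]
Divide by $j$ and sum over $j=J,\dots,N$. For $i\ge rJ$, the coefficient of $n_i$ is
\[
1+\sum_{\lceil i/r\rceil\le j<i}\frac1j\ \ge\ 1+\ln\frac i{\lceil i/r\rceil}\ \ge\ 1+\ln r-\frac1J .
\]
The queues $i<rJ$ transmit at most $B+rD$ in total. Thus
\[
\LQD^f_B\le(B+rD)\Bigl(1+\frac{h+1}{1+\ln r-1/J}\Bigr).
\]
As $N\to\infty$, we have $h\to\infty$ and $(B+rD)/D\to r(1+\ln r+1/J)$. Letting $J\to\infty$ afterwards gives $\alpha\ge(1+r)/r$.
\end{proof}

\section{Upper bound for LQD}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is an absolute constant $\eps>0$ such that in the basic model $\OPT(\tau)\le(\frac e{e-1}-\eps)\LQD(\tau)$ for all $N$, $B$, and $\tau$. Consequently, $\alpha\le\frac e{e-1}-\eps$.
\end{theorem}

The second claim follows from the first and Theorem~\ref{thm:general}. For the first, put $\kappa=1/e$ and
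\[
\Gamma=\LQD-(1-\kappa)\OPT .
\]
We write $\Gamma$ as a sum of nonnegative terms, which gives the ratio $\frac e{e-1}$. We then show that these terms cannot all be small: that would require overflows at which LQD's buffer is almost empty.

\subsection{Structure of a run}

Fix a run of LQD. An \emph{overflow slot} is a slot $s$ in which it drops a packet. In such a slot, let $\theta_s+1$ be its largest queue length after the arrival phase. We make two changes to the instance. Both preserve property~(L) and the value of the run, and neither decreases $\OPT$.

First, as in~\cite{AEMV}, whenever a queue of LQD is empty at the end of a slot, we redirect its later arrivals to a new queue. We discard unused queues. Every queue $q$ now has a first arrival slot $b_q$ and a slot $t_q\ge b_q$ such that LQD transmits from $q$ exactly in the slots $b_q\le s<t_q$, and nothing arrives to $q$ after $t_q$.

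Second, in every overflow slot we send one more packet to each longest queue of LQD, and LQD drops these packets. We may then assume that all these queues are nonempty for $\OPT$ in that slot. Indeed, go through the slots in order, and let $\OPT$ accept the new packet whenever its queue is empty. If this overfills the buffer, drop a packet from a queue that holds at least two packets or is not longest for LQD. Such a queue exists, since LQD has at most $B$ longest queues. The occupancy in this slot does not decrease, and no queue is longer after transmission. By the argument of Lemma~\ref{lem:follow}, the value does not decrease.

Let $z_s$ and $y_s$ be the states of LQD and $\OPT$ after the arrival phase of slot $s$. We now have
\begin{equation}\label{eq:surplus}
z_{s,q}-y_{s,q}\le\theta_s\qquad\text{for every overflow slot $s$ and every queue $q$.}
\end{equation}

Define the \emph{death slot} $d_q$ as the last overflow slot $s\ge b_q$ with $s+\theta_s\le t_q$. Call $q$ \emph{heavy} if such a slot exists and \emph{light} otherwise. A heavy queue is \emph{dead} in the slots $s\ge d_q$. By~(L), the last slot in which $q$ loses a packet satisfies the condition above. So LQD drops nothing from a heavy queue after $d_q$, and nothing at all from a light queue.

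Number the heavy queues $1,2,\dots$ in nondecreasing order of $t_q$. Then $d_q$ is also nondecreasing, because $d_q<d_p$ implies $t_q<d_p+\theta_{d_p}\le t_p$.

Let $l_{q,s}$ and $m_{q,s}$ be the indicators that LQD and $\OPT$, respectively, transmit from $q$ in slot $s$. If LQD drops nothing from $q$ after slot $s_0$, it transmits all later arrivals to $q$, so
\begin{equation}\label{eq:future}
\sum_{s\ge s_0}(m_{q,s}-l_{q,s})\le y_{s_0,q}-z_{s_0,q}.
\end{equation}

For a heavy queue $q$, let $k_q$ be the number of heavy queues $p>q$ with $b_p\le d_q$. Let $A_q$ consist of the heavy queues $p\le q$ and the light queues $p$ with $b_p\le d_q$. Put
\[
L_q=\sum_{p\in A_q,\ s\ge d_q}l_{p,s},\qquad
M_q=\sum_{p\in A_q,\ s\ge d_q}m_{p,s},\qquad
\sigma_q=k_q(t_q-d_q)+L_q-M_q .
\]

\begin{lemma}\label{lem:memory}
We have $\sigma_q\ge0$. If $t_q>d_q$, then also $\sigma_q+M_q\ge B/2$.
\end{lemma}
\begin{proof}
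Let $s=d_q$, so that $\theta_s\le t_q-d_q$ and $|z_s|=B$. By~\eqref{eq:surplus} and~\eqref{eq:future}, we have $0\le|z_s|-|y_s|\le k_q\theta_s+L_q-M_q$. For the second claim, use $B\le k_q(\theta_s+1)+L_q$ and $\theta_s+1\le2(t_q-d_q)$.
\end{proof}

\subsection{Weighted sum of memory constraints}

Define weights of heavy queues, from the last queue to the first, by
\[
(k_q+1)v_q=1-\sum_{p>q,\ d_p<t_q}v_p,\qquad \nu_q=k_qv_q .
\]
The sum is empty for the last queue and at most $1-\nu_{q+1}$ for the others, so all weights are nonnegative. For every queue $q$ and slot $s$, put
\[
u_{q,s}=1-\sum_{p:\ q\in A_p,\ d_p\le s}v_p .
\]
For a heavy queue, the definitions give
\begin{equation}\label{eq:sign}
u_{q,s}=1\ \text{ if }s<d_q,\qquad
u_{q,s}\ge\nu_q\ \text{ if }d_q\le s<t_q,\qquad
u_{q,s}\le\nu_q\ \text{ if }s\ge t_q .
\end{equation}
Let $g_{q,s}=u_{q,s}-\nu_q$ if $q$ is dead in slot $s$, and $g_{q,s}=u_{q,s}$ otherwise. Exchanging the order of summation gives
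$\sum_qv_q\sigma_q=\sum_q\nu_q(t_q-d_q)+\sum_{q,s}(l_{q,s}-m_{q,s})(1-u_{q,s})$, and hence
\begin{equation}\label{eq:identity}
\Gamma=\sum_qv_q\sigma_q+\sum_{q,s}\bigl(l_{q,s}\,g_{q,s}-m_{q,s}(u_{q,s}-\kappa)\bigr).
\end{equation}

Consider a light queue $q$. It has $m_{q,s}\le l_{q,s}$, and we claim that $u_{q,s}\ge0$ when $l_{q,s}=1$. If $u_{q,s}\ne1$, let $p$ be the first heavy queue with $b_q\le d_p\le s$. Since $q$ is light, $s<t_q<d_p+\theta_{d_p}\le t_p$, so $u_{q,s}=u_{p,s}\ge\nu_p\ge0$. Thus the term of $(q,s)$ in~\eqref{eq:identity} is at least $\kappa m_{q,s}$.

Now fix a slot $s$, and list the heavy queues with $b_q\le s$ in decreasing order of their numbers. The dead queues come last. Write $u_j$, $g_j$, $m_j$ for the values of the queue of rank $j$ in this list, and put $u_0=1$. By~\eqref{eq:sign}, the list contributes to~\eqref{eq:identity} the amount
\[
S_s=w_s-\sum_jm_j(u_j-\kappa),\qquad\text{where }w_s=\sum_j(g_j)_+ .
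\]
We omit the index $s$ when it is clear. The sequence $u_j$ is nonincreasing; let $n(\beta)$ be the number of ranks $j\ge1$ with $u_j\ge\beta$.

Fix a small $\eta\in(0,\frac1{10}]$, put $\delta=\eta^2/13$, and call the slot \emph{tight} if $S<\delta^2w/2$.

\begin{lemma}\label{lem:slot}
In every slot, $n(\beta)\le w/\beta$ for $\beta>0$, and $S\ge\sum_jm_j(\kappa-u_j)_+\ge0$. In a tight slot, the following hold for $\kappa\le\beta\le1-\delta$:
\begin{enumerate}
\item[(1)] some rank $i>w/(\beta+\delta)$ has $m_i=1$ and $u_i>\beta$, so $n(\beta)\ge w/(\beta+\delta)$;
\item[(2)] for $j=n(\beta)$, we have $\beta\le u_j\le\beta+\delta$ and $\sum_{i>j}(g_i)_++\sum_{i\le j}(-g_i)_+\le3\delta w$.
\end{enumerate}
\end{lemma}
\begin{proof}
A dead queue $q$ of rank $j$ has $u_{j-1}-u_j=v_q$ and $k_q\le j-1$. Hence $ju_j-(j-1)u_{j-1}\le g_j$. For the other queues both sides equal $1$. Summing, we get
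\begin{equation}\label{eq:rank}
ju_j\le w-\sum_{i>j}(g_i)_+-\sum_{i\le j}(-g_i)_+\le w ,
\end{equation}
which gives $n(\beta)\le w/\beta$.

Let $f(y)=\min(1,w/y)$. Then $\int_0^\infty(f-\kappa)_+\,dy=w$, so $S=\int_0^\infty\varphi(y)\,dy$ for
\[
\varphi(y)=(f(y)-\kappa)_+-m_{\lceil y\rceil}(u_{\lceil y\rceil}-\kappa),
\]
where the second term is zero beyond the end of the list. By~\eqref{eq:rank}, $u_{\lceil y\rceil}\le f(y)$. Thus $\varphi(y)\ge m_{\lceil y\rceil}(\kappa-u_{\lceil y\rceil})_+\ge0$, which proves the bound on $S$. In particular, a tight slot has $w>0$.

If (1) fails, then for $y>y_0=w/(\beta+\delta)$ we have $\varphi(y)\ge f(y)-\beta\ge\delta-(y-y_0)/w$. Integration gives $S\ge\delta^2w/2$, so the slot is not tight. For (2), part (1) gives $u_j\le w/j\le\beta+\delta$ and $w-ju_j\le\delta w/(\beta+\delta)\le3\delta w$. Now apply~\eqref{eq:rank}.
\end{proof}

Let $m^{\rm light}$ be the number of packets that $\OPT$ transmits from light queues. We have shown that
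\begin{equation}\label{eq:gamma}
\Gamma\ge\sum_qv_q\sigma_q+\sum_sS_s+\kappa\,m^{\rm light},
\end{equation}
with all terms nonnegative.

\subsection{Clusters of tight slots}

Let $\xi_s=\sum_{q:\,d_q\le s}v_q$. For slots $s\le s'$, put $\Delta=\xi_{s'}-\xi_s$. For a heavy queue $q$,
\begin{equation}\label{eq:shift}
u_{q,s'}=u_{q,s}-\Delta\ \text{ if }d_q\le s,\qquad u_{q,s'}\ge1-\Delta\ \text{ if }d_q>s .
\end{equation}

\begin{lemma}\label{lem:gap}
If $s\le s'$ are tight, then $\Delta\le\eta$ or $\Delta>1-\kappa-3\eta$.
\end{lemma}
\begin{proof}
Suppose that $\Delta\le1-\kappa-3\eta$. Let $I$ be the set of heavy queues with $1-2\eta\le u_{q,s}<1-\eta$. By~\eqref{eq:shift}, in each of the two slots $I$ consists of the ranks with $\beta\le u_j<\beta+\eta$, for some $\beta\in[\kappa,1-2\eta]$. In each slot, Lemma~\ref{lem:slot} gives
\[
|I|\ge\frac w{\beta+\delta}-\frac w{\beta+\eta}\ge(\eta-\delta)w>0,\qquad
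\sum_{I}|g_j|\le6\delta w\le\frac{6\delta}{\eta-\delta}|I| .
\]
But $g_{q,s}-g_{q,s'}=\Delta$ for every $q\in I$. Hence $\Delta\le12\delta/(\eta-\delta)\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Below, $O(\cdot)$ hides absolute constants, and $O_\eta(\cdot)$ hides constants that depend only on $\eta$. Since $w\le S+\sum_jm_j$, we have $\sum_sw_s\le\OPT+\Gamma$. In a slot that is not tight, $w\le2S/\delta^2$, so Lemma~\ref{lem:slot} gives
\begin{equation}\label{eq:loose}
\sum_jm_j\le n(\kappa/2)+2S/\kappa=O_\eta(S),\qquad
\sum_jm_j(1-u_j)\le\sum_jm_j+S=O_\eta(S).
\end{equation}

Since $2\eta\le1-\kappa-3\eta$, Lemma~\ref{lem:gap} splits the tight slots into \emph{clusters}. The values $\xi_s$ differ by at most $\eta$ within a cluster and by more than $1-\kappa-3\eta$ between clusters. Let $C$ be the number of clusters. We bound $CB$ from above and from below.

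\smallskip
\emph{There are few clusters.} To a cluster with first slot $s_0$, assign the heavy queues $q$ with
\[
\kappa+3\eta\le u_{q,s_0}<\kappa+4\eta .
\]
They are dead in slot $s_0$. By Lemma~\ref{lem:slot}(2), their total weight is $u_{n(\kappa+4\eta)}-u_{n(\kappa+3\eta)}\ge\eta-\delta\ge\eta/2$.

For an assigned queue $q$, the slot $s_0$ is the first tight slot in which $q$ is dead. Indeed, an earlier one would lie in another cluster, and~\eqref{eq:shift} would give $u_{q,s_0}<\kappa+3\eta$. So no queue is assigned twice, and $u_{q,s}<\kappa+4\eta$ in every tight slot $s\ge d_q$.

Every assigned queue has $t_q>d_q$. Otherwise $\theta_{d_q}=0$, so in slot $d_q$ the algorithms LQD and $\OPT$ both hold one packet in each of the same $B$ queues. The heavy queues $p\le q$ have $t_p\le d_q$, so they are empty for both algorithms from then on. But in slot $s_0$ the rank of $q$ is at most $w/(\kappa+3\eta)$, and Lemma~\ref{lem:slot}(1) with $\beta=\kappa$ shows that $\OPT$ transmits from a larger rank. This is a contradiction.

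Lemma~\ref{lem:memory} and~\eqref{eq:gamma} now give
\[
\frac{\eta\,CB}4\le\sum_{q\text{ assigned}}v_q(\sigma_q+M_q)\le\Gamma+\sum_{p,s}m_{p,s}h_{p,s},
\]
where $h_{p,s}\le1-u_{p,s}$ is the total weight of assigned queues $q$ with $p\in A_q$ and $d_q\le s$. By~\eqref{eq:gamma} and~\eqref{eq:loose}, light queues and slots that are not tight contribute $O_\eta(\Gamma)$ to the last sum.

Consider a heavy queue $p$ of rank $j$ in a tight slot $s$. The queues counted in $h_{p,s}$ have ranks greater than $n(\kappa+4\eta)$ and at most $j$. So $h_{p,s}=0$ unless $u_j<\kappa+4\eta$, and in that case
\[
h_{p,s}\le u_{n(\kappa+4\eta)}-u_j\le5\eta+(\kappa-u_j)_+ .
\]
By Lemma~\ref{lem:slot}, the number of ranks with $m_j=1$ and $u_j<\kappa+4\eta$ is at most
\[
n(\kappa-\eta)-n(\kappa+4\eta)+\frac S\eta\le\frac w{\kappa-\eta}-\frac w{\kappa+5\eta}+\frac S\eta=O(\eta)w .
\]
The slot therefore contributes $O(\eta^2)w+S=O(\eta^2)w$. Altogether,
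\begin{equation}\label{eq:few}
CB\le O(\eta)\OPT+O_\eta(\Gamma).
\end{equation}

\smallskip
\emph{Each cluster gives $\OPT$ a limited advantage.} Call a pair $(q,s)$ \emph{extra} if $m_{q,s}=1$ and $l_{q,s}=0$. There are at least $\OPT-\LQD=\kappa\OPT-\Gamma$ extra pairs. In each of them $q$ is heavy and $s\ge t_q$. By~\eqref{eq:loose}, slots that are not tight contain $O_\eta(\Gamma)$ extra pairs.

In a tight slot $s$, consider first the extra pairs with $u_{q,s}\ge1-\eta$. Such a queue has $k_q\le w/(1-\eta)$, and $\nu_q\ge1-\eta$ by~\eqref{eq:sign}. Hence $v_q\ge(1-\eta)^2/w$. The total weight of these queues is at most $\eta$, so there are $O(\eta)w$ of them.

In every other extra pair of a cluster, the queue $q$ is already dead in the cluster's first slot $s_0$, by~\eqref{eq:shift}. Such a queue has no slot $s\ge d_q$ with $l_{q,s}=1$ and $m_{q,s}=0$: after such a slot it would never be longer for $\OPT$ than for LQD, and it would have no extra pair. By~\eqref{eq:future}, it has at most $y_{s_0,q}$ extra pairs from $s_0$ on. So each cluster contains at most $B$ pairs of this kind.

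Combining these counts with~\eqref{eq:few}, we obtain
\[
\kappa\OPT-\Gamma\le CB+O(\eta)\OPT+O_\eta(\Gamma)\le O(\eta)\OPT+O_\eta(\Gamma).
\]
Choose $\eta$ so small that the coefficient $O(\eta)$ on the right is at most $\kappa/2$. Then $\Gamma\ge\eps_0\OPT$ for an absolute constant $\eps_0>0$, that is, $\LQD\ge(1-\frac1e+\eps_0)\OPT$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have strengthened the general lower bound of~\cite{BDGN19} to one that is tight for large buffers and covers a wider class of algorithms. Specifically:
\begin{itemize}
\item for fixed $N$ and $B\to\infty$, LQD is asymptotically optimal among all randomized algorithms with lookahead $o(B)$;
\item with fractional packets, the optimal competitive ratio is exactly $\alpha$, the ratio of $\LQD^f$, and in the basic model a randomized algorithm achieves $\alpha+O(B^{-1/2})$ for every $N$;
\item $1.5422<\alpha\le\frac e{e-1}-\eps$, and the upper bound holds for ordinary LQD for all $N$ and $B$.
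\end{itemize}
We have not determined $\alpha$; we conjecture that Theorem~\ref{thm:hard} gives its exact value. Our results also leave open whether randomization can improve on LQD when $N$ is comparable to $B$ or larger.

\end{document}
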